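# The Price of Forgetting in Bayesian Optimization with Regions of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of BALLET (Zhang et al., 2023) can be extended. BALLET selects a region of interest (ROI) with a global Gaussian process (GP) and fits a second GP to the observations inside the ROI. We show that dropping the other observations can be fatal even when both GPs use the true prior. Under the recommended confidence schedule, we construct priors on finite pools, with noise level $1/\mathrm{polylog}\,T$, on which the main algorithm and its Thompson sampling variant have cumulative regret $T^{1-o(1)}$ with probability tending to one. The pools have $O(\log^3T)$ and $(\log T)^{1+o(1)}$ points respectively. The second size is essentially optimal, since both algorithms have regret $T^{1/2+o(1)}$ on pools of size $o(\log T/\log\log T)$. We also show that the confidence interval proposed for the optimal value can have vanishing coverage, and that uncertainty sampling on the ROI model can have linear regret for a linear kernel in the plane.

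## 1 Introduction

Bayesian optimization (BO) often saves effort by concentrating its model on a promising part of the search space. BALLET (Zhang et al., 2023) does this with confidence bounds. A global GP removes every point whose upper bound is below the best lower bound. A second GP is trained on the observations at the remaining points and guides the next query.

Zhang et al. note that the second GP loses information. Their main algorithm, BALLET-ICI, compensates by intersecting the intervals of the two models, and they argue that this can improve on the guarantee of GP-UCB. They also report strong experimental results for Thompson sampling on the ROI model, and leave a comparable guarantee for it as future work.

The filter does more than remove information. It keeps the observations that came out high, and the ROI model treats them as a fair sample. The resulting bias at any one point may be small. At a point correlated with many others, however, the biases add up and can hide the optimum. The difficulty in proving a lower bound is to make this last: the ROI is recomputed in every round, the intervals widen over time, and discarded observations return together with their points.

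**Our contribution.** We give both GPs the true prior and prove a lower bound for each acquisition rule in the main text of Zhang et al. Each comes with an upper bound. In the table, $N$ is the pool size, $\beta$ is the confidence multiplier, and the confidence level $\delta$ is fixed.

| Rule | On some instance | On every instance |
|---|---|---|
| Intersection of all past intervals | coverage tends to $0$ if $6\log N\le\beta\le N/200$ | coverage holds if $\beta\ge CN\log(N\log T)$ |
| BALLET-ICI | regret $T^{1-o(1)}$ with $N=O(\log^3T)$ | regret $T^{1/2+o(1)}$ if $N=o(\log T/\log\log T)$ |
| BALLET-RTS | regret $T^{1-o(1)}$ with $N=(\log T)^{1+o(1)}$ | regret $T^{1/2+o(1)}$ if $N=o(\log T/\log\log T)$ |
| BALLET-RCI | regret $T/2$ with rank $2$ and $N=O(T)$ | regret $O(\sqrt{NT\log(NT)})$ |

The last three rows use the recommended schedule, and their lower bounds use noise level $1/\mathrm{polylog}\,T$. The first three lower bounds hold with probability tending to one, and the fourth with constant probability. The first result is a counterexample to Lemma 1 and Corollary 2 of Zhang et al. The third rules out the guarantee they ask about, for BALLET-RTS as they define it.

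## 2 Related Work

**Filtering and local models.** Filtering by confidence bounds appears in level-set estimation (Gotovos et al., 2013) and in TruVaR (Bogunovic et al., 2016). These methods keep all observations. LA-MCTS (Wang et al., 2020) optimizes within regions learned from observed values, and ZoMBI (Siemenn et al., 2022) prunes the data outside its current region. Wendl et al. (2026) remove data deliberately to counter model mismatch. We are not aware of an earlier lower bound for refitting on a confidence-based ROI.

**Selection bias.** A correct posterior given all the data needs no adjustment for selection (Dawid, 1994), whereas frequentist estimates from adaptively collected data do (Nie et al., 2018; Nishino et al., 2026). The ROI model loses the Bayesian protection because it conditions on the surviving data and ignores why they survived.

**Lower bounds for Thompson sampling.** The closest work is that of Hamidi and Bayati (2020). They show that linear Thompson sampling can fail for a time exponential in the dimension when its prior or noise model is wrong. We borrow their idea of adding many small biases along one action that competes with a zero action. In our examples the prior and noise model are correct, and the algorithm's own filter creates and maintains the bias. Phan et al. (2019) obtain linear regret from approximate inference. Takeno and Iwazaki (2026) show that exact GP Thompson sampling can have linear regret with probability polynomially small in $T$. Our upper bound for Thompson sampling uses the saturation argument of Agrawal and Goyal (2013).

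## 3 BALLET with a Known Prior

Let $D$ be a pool of $N$ points, and let $f\sim\mathcal{GP}(m,k)$ with $k(x,x)\le1$. In round $t$ the algorithm queries $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le1$. There are no initial observations, and ties are broken arbitrarily. We write $f^*=f(x^*)=\max_Df$ and $R_T=\sum_{t\le T}(f^*-f(x_t))$. An *instance* is a choice of $(D,m,k,\sigma)$, all known to the algorithm.

### 3.1 The framework

Let $\mu_t$ and $s_t$ be the posterior mean and standard deviation given the first $t-1$ observations. Define

$$\mathrm{UCB}_t=\mu_t+\sqrt{\beta_t}\,s_t,\qquad \mathrm{LCB}_t=\mu_t-\sqrt{\beta_t}\,s_t,\qquad \hat X_t=\{x\in D:\mathrm{UCB}_t(x)\ge\max_D\mathrm{LCB}_t\}.$$

The *ROI model* is the same prior conditioned only on the observations at points of $\hat X_t$. We mark its quantities with the superscript "roi". Note that $s_t^{\rm roi}\ge s_t$. The *recommended schedule*, from Lemma 1 of Zhang et al., is

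$$\beta_t=2\log\frac{\pi^2Nt^2}{3\delta}.$$

Each variant queries a point of $\hat X_t$ with the largest score.

- **ICI** uses $\min\{\mathrm{UCB}_t,\mathrm{UCB}^{\rm roi}_t\}-\max\{\mathrm{LCB}_t,\mathrm{LCB}^{\rm roi}_t\}$.
- **Historical ICI** uses $u_t-l_t$. Here $u_t(x)$ is the smallest upper bound and $l_t(x)$ the largest lower bound given by either model in rounds $1,\dots,t$. Its interval for $f^*$ is $I_t=[\max_Dl_t,\ \max_Du_t]$.
- **RTS** uses a fresh sample $\tilde f_t$ from the ROI model.
- **RCI** uses $s_t^{\rm roi}$.

**Remark 1.** The filter alone is harmless. By Lemma 5.1 of Srinivas et al. (2010), with probability at least $1-\delta$ we have $|f-\mu_t|\le\sqrt{\beta_t}s_t$ everywhere and in all rounds. Then $x^*\in\hat X_t$, and $\mathrm{LCB}_t(x^*)\le\mathrm{UCB}_t(x_t)$ gives

$$f^*-f(x_t)\le2\sqrt{\beta_t}\,\big(s_t(x^*)+s_t(x_t)\big).\tag{1}$$

If the ROI model kept all observations, ICI and RCI would therefore have the usual regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Posterior samples obey the same bands, so with probability at least $1-\delta$ RTS would coincide with ordinary Thompson sampling, whose Bayesian regret has the same order (Russo and Van Roy, 2014). In Theorems 2–4, both $\gamma_T$ and $\beta_T$ are polylogarithmic in $T$.

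### 3.2 BALLET-ICI

We start with the historical intersection, on which the analysis of Zhang et al. is built.

**Theorem 1.** *Let $(\beta_t)$ be nondecreasing, with $6\log N\le\beta_{N-1}<3\beta_1$ and $\beta_{N-1}\le N/200$. There is an instance with $N$ points and $\sigma^2=1/2$ on which historical ICI satisfies the following with probability tending to one as $N\to\infty$.*

1. *$f^*\ge2$, while $f(x_t)\le0$ for every $t\ge1$.*
2. *The upper end of $I_t$ is at most $1$ whenever $t\ge N(2\beta_t+3)$.*

For fixed $\delta$ and large $N$, the recommended schedule meets these hypotheses. The coverage of $I_t$ can thus tend to zero, whereas Lemma 1 of Zhang et al. asserts that it is at least $1-\delta$. Their proof applies Lemma 5.1 of Srinivas et al. to the ROI model. That lemma needs the model to be the conditional law of $f$ given the history, and the ROI model is not.

One biased round suffices for Theorem 1, because the historical intersection never recovers from it. ICI uses only the current intervals, so the bias must be present in every round.

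**Theorem 2.** *Fix $\delta\in(0,1)$ and use the recommended schedule. For all large $T$ there is an instance with $N=O(\log^3T)$ and $\sigma=(\log T)^{-2}$ on which, with probability tending to one, ICI satisfies*

$$f^*-f(x_t)\ge e^{-2\sqrt{\log T}}\qquad\text{for every }t\le T.$$

*On this event the optimum lies in the ROI throughout, and its two intervals are disjoint whenever $e^{3\sqrt{\log T}}\le t\le T$.*

Zhang et al. observe empty intersections in their experiments and attribute them to kernel learning. Theorem 2 shows that they can also occur with a fixed, correct kernel.

The instance consists of many small independent *gadgets*. Each has a latent value $V$, a *probe* whose observations reveal $V$ to the ROI model, and a *guard*. If $V$ is low, the guard is queried before the probe, and this removes the gadget from the ROI for the rest of the run. The ROI model therefore sees only high values, even as the intervals widen. Gadgets at different scales supply the bias at different times.

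### 3.3 Other BALLET variants

Guards also defeat Thompson sampling, and fewer of them are needed.

**Theorem 3.** *Fix $\delta\in(0,1)$ and use the recommended schedule. For all large $T$ there is an instance with $N=O(\log T\,(\log\log T)^{15})$ and $\sigma=(\log T)^{-2}$ on which, with probability tending to one, RTS satisfies*

$$R_T\ge T\,e^{-2\sqrt{\log T}}.$$

*On this event the optimum lies in the ROI throughout, but is not queried in any round with $\lceil e^{\sqrt{\log T}}\rceil<t\le T$.*

RCI fails for a different reason: each point it queries can leave the ROI at once, so that the ROI model never learns. For a zero-mean prior, call a rule *variance seeking* if it queries an ROI point of largest prior variance whenever the ROI model has no observations. RCI is variance seeking. So are UCB with a positive multiplier and expected improvement over a finite incumbent, when computed from the ROI model.

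**Theorem 4.** *Fix $\delta\in(0,1)$ and use the recommended schedule. For all large $T$ there is a pool of $1200T+3$ points in the unit disc with the following property. If $m=0$, $k(x,x')=\langle x,x'\rangle$ and $\sigma=1/\log T$, then every variance-seeking rule has, with probability at least $1/15$, $f^*-f(x_t)\ge1/2$ for all $t\le T$.*

### 3.4 Upper bounds

Let $Z^2=8N\log\big(4N\log_2(2T)/\delta\big)$.

**Proposition 5.** *The following hold on every instance.*

1. *For any rule and schedule, with probability at least $1-\delta$ we have $|f-\mu_t|\le Zs_t$ and $|f-\mu_t^{\rm roi}|\le Zs_t^{\rm roi}$ on $D$ for all $t\le T$. If every $\beta_t\ge Z^2$, then $f^*\in I_t$ for all $t\le T$ on this event.*
2. *Under the recommended schedule, ICI and RTS each have $R_T\le e^{CZ^2}\sqrt T$ with probability at least $1-2\delta$, where $C$ is an absolute constant.*
3. *Under the recommended schedule, RCI has $R_T\le12\sqrt{\beta_TNT}$ with probability at least $1-\delta$.*

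Up to logarithmic factors, the multiplier that makes the ROI model reliable in the worst case is therefore linear in $N$. For fixed $\delta$, part 2 gives $R_T\le T^{1/2+o(1)}$ when $N=o(\log T/\log\log T)$. Together with Theorem 3, this places the breakdown of RTS at $N=(\log T)^{1\pm o(1)}$. Theorem 4 shows that $N$ in part 3 cannot be replaced by any power of $\gamma_T$.

## 4 Conclusion

Restricting queries to a confidence-based ROI preserves the standard regret guarantees. Restricting the training data to it does not, and intersecting the global and local intervals does not repair the loss. A guarantee in terms of information gain requires further assumptions, a different acquisition rule, or a local model that accounts for the discarded observations.

## Appendix A: Proofs

Throughout, $L=\log T$ and $\bar\Phi$ is the standard normal upper tail. "With high probability" means with probability tending to one. In the lower bounds, inequalities are asserted for sufficiently large $T$, or $N$ in Theorem 1.

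### A.1 Common tools

Write $f(x)=m(x)+\langle\phi_x,g\rangle$, where the coordinates of $g$ are independent standard normal *latent variables*. For a linear function $Y$ of $g$, let $\mu_t(Y)$ and $\mu_t^{\rm roi}(Y)$ be its means in the two models. Draw in advance the noise for all successive queries at each point. Let $\xi_x(n)$ be the sum of the first $n$ noise variables at $x$, divided by $\sigma\sqrt n$.

**Lemma 6.**

1. *Compute a posterior from the first $n_x\ge1$ observations at each point $x$ of a set $S$. However $S$ and the $n_x$ were chosen, every linear function of $g$ is within $\big(\|g\|^2+\sum_{x\in S}\xi_x(n_x)^2\big)^{1/2}$ posterior standard deviations of its posterior mean.*
2. *$\mathbb P(\max_{n\le T}|\xi_x(n)|>r)\le2\log_2(2T)\,e^{-r^2/4}$.*
3. *If $Y$ is a linear function of $g$ with variance one, then $\mathbb P(|Y|>r\text{ or }\sup_t|\mu_t(Y)|>r)\le6\bar\Phi(r)$.*

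*Proof.* (1) The posterior precision is $\Lambda=I+\sum_Sn_x\phi_x\phi_x^\top/\sigma^2$, and the posterior mean $\hat g$ satisfies

$$\hat g-g=\Lambda^{-1}\Big(-g+\sum_{x\in S}\frac{\sqrt{n_x}}{\sigma}\,\xi_x(n_x)\,\phi_x\Big).$$

So $\langle v,\hat g-g\rangle$ is a linear form in $(g,\xi)$ whose coefficient vector has squared norm $v^\top\Lambda^{-1}v$. Apply Cauchy–Schwarz.

(2) Doob's inequality gives the bound $2e^{-r^2/4}$ on each block $2^i\le n<2^{i+1}$.

(3) In the first round with $\mu_t(Y)>r$, the conditional probability of $Y>r$ is at least $1/2$. Hence $\mathbb P(\sup_t\mu_t(Y)>r)\le2\bar\Phi(r)$. Add the same bound for $-Y$ and the two tails of $Y$. ∎

The instances for Theorems 1–3 contain an *anchor* $o$ with $f(o)=0$ and a *target* $h$ with

$$f(h)=\epsilon\Big(\tfrac12\sqrt{\beta_1}+\eta_0-\bar V\Big),\qquad \bar V=\frac1{\sqrt G}\sum_{i=1}^GV_i.$$

Here $V_1,\dots,V_G,\eta_0$ are latent variables, and $\eta_0$ appears at no other point.

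**Lemma 7.** *Suppose $(\beta_t)$ is nondecreasing and $\beta_1\to\infty$. With high probability, the following hold in all rounds.*

1. *$f(h)\ge\epsilon\sqrt{\beta_1}/4$ and $\mathrm{UCB}_t(h)\ge0$.*
2. *$\mathrm{LCB}_t(h)<0$ if $s_t(h)>3\epsilon/4$, and in particular while $h$ is unqueried.*
3. *If $\mu_t^{\rm roi}(\bar V-\eta_0)\ge4\sqrt{\beta_t}$, then $\mathrm{UCB}_t^{\rm roi}(h)<\min\{0,\mathrm{LCB}_t(h)\}$.*

*Proof.* By Lemma 6(3), with high probability $\eta_0-\bar V$ and all its global posterior means are at most $\sqrt{\beta_1}/4$ in absolute value. This gives parts 1 and 2, and also $\mathrm{LCB}_t(h)\ge-\epsilon\sqrt{2\beta_t}$. In part 3,

$$\mathrm{UCB}^{\rm roi}_t(h)\le\epsilon\sqrt{\beta_t}\,(\tfrac12-4+\sqrt2)<-2\epsilon\sqrt{\beta_t}.\qquad∎$$

In each construction, all other points will have nonpositive values and nonpositive posterior means. Then $h$ is the optimum, the anchor sets the threshold, and

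$$\hat X_t=\{x:\mathrm{UCB}_t(x)\ge0\}\supseteq\{o,h\}.\tag{2}$$

The instances for Theorems 2 and 3 have $O(L^3)$ points and latent variables. By Lemma 6(2), with high probability every latent variable and every $\xi_x(n)$ with $n\le T$ is at most $\sqrt{20\log L}$ in absolute value. Each gadget has at most two latent variables and three points, and a posterior that uses no observation of $h$ factorizes over gadgets. Put $z=10\sqrt{\log L}$. Lemma 6(1) then gives:

**(F)** In any posterior that uses no observation of $h$, each linear function of one gadget's latent variables is within $z$ standard deviations of its mean. In particular, each such latent variable has posterior mean in $[-2z,2z]$.

### A.2 Proof of Theorem 1

Let $G=N-2$, $\epsilon=1/2$ and $c=\sqrt{\beta_{N-1}/3}$. Besides $o$ and $h$, the pool has $G$ probes with values $V_i-c$. Since $c^2\ge2\log N$, we have $G\bar\Phi(c)\to0$. By Lemma 6(3), with high probability all probes have nonpositive values and posterior means. We work on this event and that of Lemma 7. Then $f^*\ge\sqrt{\beta_1}/8\ge2$, and (2) holds while $h$ is unqueried.

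Consider a round $t\le G$. An unqueried probe is in the ROI because $c<\sqrt{\beta_1}$, and its score is $2\sqrt{\beta_1}$. A probe queried once has variance $1/3$, so its score is at most $2c$. The target's score is at most $\sqrt{2\beta_1}$. Thus the first $G$ rounds query each probe once.

Let $Y_i$ be the posterior mean of $V_i$ given the first observation of its probe. The $Y_i$ are independent $\mathcal N(0,2/3)$. In round $N-1$, probe $i$ has upper bound exactly $Y_i$, so its observation is retained exactly when $Y_i\ge0$. Since $\mathbb E\max\{Y_i,0\}=1/\sqrt{3\pi}>0.32$, with high probability

$$\mu^{\rm roi}_{N-1}(\bar V-\eta_0)=\frac1{\sqrt G}\sum_i\max\{Y_i,0\}\ge0.3\sqrt G\ge4\sqrt{\beta_{N-1}}.$$

By Lemma 7(3), $u_t(h)<\min\{0,l_t(h)\}$ for all $t\ge N-1$. The target then has negative score and the anchor has score zero. So $h$ is never queried, which proves part 1.

Now let $t\ge N(2\beta_t+3)$. By pigeonhole, some round $t'\in[N-1,t)$ queries a point that already has at least $2\beta_t$ observations. Its score is at most $1$. Every probe has $l_{t'}\le0$, because the ROI model at a probe equals either the global posterior or the prior. Hence $u_{t'}\le1$ at probes in $\hat X_{t'}$. At every other point $u_{t'}\le0$. Since $u_t\le u_{t'}$, part 2 follows. ∎

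### A.3 Proof of Theorem 2

**The instance.** *Epoch* $\nu$ consists of the rounds $4^\nu\le t<4^{\nu+1}$. Set

$$J=\lfloor\log_4T\rfloor,\quad j_0=\lceil\sqrt L\rceil,\quad M=\lceil L^2\rceil,\quad w=L^{1/8},\quad \epsilon=\tfrac12\sigma4^{-j_0},$$

$$b_j=\sqrt{\beta_{4^j}},\qquad a_j=\sigma2^{-j-1},\qquad \omega_j=\frac{w+2}{b_j},\qquad \lambda_j=\frac{a_j}{\omega_j}.$$

For each $\nu=0,\dots,J$ there is a *pacer* with value $\sigma2^{-\nu}(W_\nu-b_\nu/5)$, where $W_\nu$ is its own latent variable. For each $j=j_0,\dots,J$ there is a batch of $M$ gadgets. A gadget in batch $j$ has its own latent variables $V,\eta$ and three points:

$$f(\text{scout})=V-4z,\qquad f(\text{guard})=\tfrac14(\omega_j\eta-V-w),\qquad f(\text{probe})=\lambda_j(V+\omega_j\eta-8z).$$

The target is built from the variables $V$ of all $G\le ML$ gadgets. The number of points depends only on $T$ and is $O(L^3)$. We have $\beta_T\le5L$. For $j_0\le j\le J$ we have $b_j^2\ge\sqrt L$ and $L^{-1/2}\le\omega_j\le2L^{-1/8}$.

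We work on the events of Lemma 7 and (F), and on the following two events.

- Each $W_\nu$ and all its global posterior means lie in $[-b_\nu/5,b_\nu/5]$. By Lemma 6(3), this fails with probability at most $\sum_\nu6e^{-b_\nu^2/50}=O(N^{-1/25})$.
- Every batch has at least $\bar\Phi(4)M/2$ gadgets with $V\ge4$. This has high probability by Hoeffding's inequality.

We show by induction that $h$ is not queried up to round $T$. Steps 1–3 concern rounds before which $h$ has not been queried. In such rounds (F) applies to both models and (2) holds. The mean of a probe lies in $\lambda_j[-12z,-4z]$.

**Step 1: scores.** In epoch $\nu$, the variable $W_\nu$ has posterior precision at most $5$. Its pacer is therefore in the ROI, since $1/\sqrt5>2/5$, and the two models agree at this pacer. No point $x$ has score above $2\sqrt{\beta_t}s_t(x)$. Hence

$$s_t(x_t)\ge\sigma2^{-\nu}/\sqrt5\qquad\text{in epoch }\nu.\tag{3}$$

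As $s_t(h)\le\sqrt2\epsilon$, the target is not queried before epoch $2j_0$.

From epoch $j_0$ on, $z\le\sqrt{\beta_t}/2$. By (F), both intervals at a gadget point $x$ then contain $f(x)\pm\frac12\sqrt{\beta_t}s_t(x)$, so its score is at least $\sqrt{\beta_t}s_t(x)$. Therefore

$$s_t(x)\le2s_t(x_t)\qquad\text{for every gadget point }x\in\hat X_t.\tag{4}$$

**Step 2: the order of queries in a gadget.** The first query in a gadget is to its scout. Indeed, if the guard or probe of an unqueried gadget is in the ROI, then $\sqrt{2\beta_t}\ge8z$. The scout is then also in the ROI, with the larger score $2\sqrt{\beta_t}$.

A queried scout or guard has standard deviation at most $\sigma$. Since $\sigma\sqrt{\beta_T}\to0$, it never returns to the ROI. So the only gadget observations seen by the ROI model are those of probes. Once scout and guard have both been queried, $V+\omega_j\eta$ has standard deviation at most $6\sigma$, and the probe never returns either.

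After the scout's query, the probe has standard deviation at most $\lambda_j(\omega_j+\sigma)\le1.1a_j$. By (3), a probe in batch $j$ is not queried before epoch $j$.

**Step 3: the guard selects high values.** Suppose a probe is being queried for the first time. The only earlier observation in its gadget is the scout's, so its guard has standard deviation at least $\omega_j/4>2.2a_j$. By (4), the guard is outside the ROI. As the epoch is at least $j$, this gives $-\mu_t(V)-w+b_j\omega_j<0$, that is, $\mu_t(V)>2$. By (F),

$$\text{every gadget whose probe has been queried has }V>1.\tag{5}$$

Let $K=\lceil\log_2(4\sqrt{Nw})\rceil=O(\log L)$. Through epoch $j+K$,

$$\sqrt{\beta_t}\,\omega_j\le w+2+O(wK/\sqrt L)=w+2+o(1).$$

Suppose $V\ge4$ and the scout has been queried. In these rounds, four times the guard's upper bound is at most

$$-V+z\sigma+2z\omega_j-w+\sqrt{\beta_t}(\omega_j+\sigma)\le-2+o(1).$$

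Consequently,

$$\text{if }V\ge4,\text{ the guard is not queried through epoch }j+K.\tag{6}$$

**Step 4: the bias.** Let $t\le T$ lie in epoch $\nu\ge2j_0$, and suppose $h$ has not been queried before round $t$. Let $\ell=\min_{i<t}s_i(x_i)$, attained in round $t'$. Some point has been queried when it already had at least $t/(4N)$ observations, so

$$0<\ell\le2\sigma\sqrt N\,2^{-\nu}.\tag{7}$$

We bound $\mu_t^{\rm roi}(V)$ for each gadget. It is zero unless the probe has been queried and lies in $\hat X_t$. There are three kinds of batches.

*Batches with $1.1a_j<\ell$.* No probe has been queried, so these contribute zero.

*Batches with $\ell/1.1\le a_j<4\ell$.* There are at most three. By (F), together they contribute at least $-6zM$.

*Batches with $a_j\ge4\ell$.* By (3), round $t'$ lies in epoch $j$ or later. Take a gadget whose guard has not been queried before round $t$. We claim that its probe has $s_{t'}\le a_j/2$. If the probe is in $\hat X_{t'}$, this follows from (4). Otherwise $b_js_{t'}<12z\lambda_j$, so $s_{t'}<12za_j/(w+2)\le a_j/2$.

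Let $n$ be the number of observations of this probe before round $t$, and put $P=n\lambda_j^2/\sigma^2$. Conditioning additionally on $V$ shows that $s_t^2\ge\lambda_j^2/(\omega_j^{-2}+P)$. Since $s_t\le s_{t'}\le a_j/2$, we get $P\ge3\omega_j^{-2}$. In particular the probe has been queried, so $V>1$ by (5). If the probe is in $\hat X_t$, the ROI variance of $V$ is at most $\omega_j^2+1/P\le2\omega_j^2$. Then (F) gives

$$\mu_t^{\rm roi}(V)\ge V-\sqrt2z\omega_j\ge V-1.\tag{8}$$

So every gadget in these batches contributes a nonnegative amount.

It remains to find many positive contributions. Consider the integers $j$ with $4\ell\le a_j\le\sqrt w\,\ell$. There are at least $\frac1{16}\log_2L-3$ of them. By (3) and (7), they lie in $[\nu-K,\nu]\subseteq[j_0,J]$, so each indexes a batch. Take a gadget with $V\ge4$ in such a batch. By (6), its guard is unqueried. Just before its probe was last queried, the probe's standard deviation lay in $[\ell,\sigma]$. It is therefore now at least $\ell/\sqrt2$, and

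$$\frac{\sqrt{\beta_t}\,s_t(\text{probe})}{\lambda_j}\ge\frac{(w+2)\ell}{\sqrt2\,a_j}\ge\sqrt{w/2}\ge12z.$$

So the probe is in $\hat X_t$, and the gadget contributes at least $3$ by (8).

Adding all contributions, and recalling that $z=10\sqrt{\log L}$,

$$\sum_i\mu_t^{\rm roi}(V_i)\ge\tfrac32\bar\Phi(4)M\Big(\tfrac1{16}\log_2L-3\Big)-6zM\ge c_0M\log L$$

for an absolute constant $c_0>0$. Since $G\le ML$,

$$\mu_t^{\rm roi}(\bar V-\eta_0)\ge c_0\sqrt L\log L\ge4\sqrt{\beta_T}.$$

By Lemma 7(3), the two intervals at $h$ are disjoint, so $h$ has negative score and is not queried. This completes the induction. Every query has regret at least $f(h)\ge\epsilon\ge e^{-2\sqrt L}$. Finally, epoch $2j_0$ begins before round $e^{3\sqrt L}$. ∎

### A.4 Proof of Theorem 3

**The instance.** Let $q=\log L$, and set

$$c=q^6,\quad\kappa=q^{-4},\quad J=\lceil q^7\rceil,\quad M=\lceil Lq^8\rceil,\quad t_0=\lceil e^{\sqrt L}\rceil,\quad\epsilon=\sigma/t_0.$$

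For $j=0,\dots,J$, let

$$b_j=L^{1/4}(1+1/c)^j,\qquad\rho_j=c/b_j,\qquad\lambda_j=\sigma(\rho_j^{-2}-1)^{1/2}.$$

Then $L^{3/4}\le b_J\le L^2$ and $\sigma\le\lambda_j\le1$. Batch $j$ has $M$ gadgets. Each has one latent variable $V$ and two points:

$$f(\text{probe})=\lambda_j(V-c),\qquad f(\text{guard})=-V-c-\kappa.$$

The target is built from all $G=M(J+1)$ gadgets. Thus $N=2G+2=O(Lq^{15})$ and $\beta_T\le5L$.

Given only the first observation of its probe, $V$ has posterior standard deviation $\rho_j$ and a posterior mean $Y\sim\mathcal N(0,1-\rho_j^2)$. These variables $Y$ are independent across gadgets.

**Events.** For $x\ne o$, write $\tilde f_t(x)=\mu_t^{\rm roi}(x)+\zeta_t(x)s_t^{\rm roi}(x)$. For fixed $x$, the variables $\zeta_t(x)$ are independent standard normals. Let $t_1=\lceil1/\bar\Phi(c+\kappa/2)\rceil$, so that $e^{c^2/2}\le t_1\le e^{c^2}<t_0$. We work on the events of Lemma 7 and (F), and on the following events.

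- **(E1)** $|\zeta_t(x)|\le0.8\sqrt{\beta_t}$ for all $x$ and all $t\ge t_1/2$.
- **(E2)** $\zeta_t(x)\le c+3\kappa/4$ for all $x$ and $t\le t_1$. Each probe has $\zeta_t\ge c+\kappa/4$ in more than $NL$ rounds of $[t_1/2,t_1]$.
- **(E3)** In any $\lceil e^{c^2}\rceil$ consecutive rounds up to $T$, each guard has $\zeta_t\ge c+1$ more than $NL$ times.
- **(E4)** Every batch has at least $M/50$ gadgets with $Y\ge2$. At most $\kappa G$ gadgets in total have $|Y|<\kappa$.

All four have high probability. Event (E1) fails with probability at most $\sum_{t\ge t_1/2}2Nt^{-1.28}$. For (E2), the inequality $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$ gives

$$t_1\bar\Phi(c+3\kappa/4)\le2e^{-q^2/4},\qquad t_1\bar\Phi(c+\kappa/4)\ge e^{q^2/4}.$$

Since $e^{q^2/4}$ exceeds every fixed power of $L$, union and Chernoff bounds apply. In (E3), each count has mean at least $e^{c^2/3}$, so a Chernoff bound survives the union over $NT$ choices. Event (E4) follows from Chernoff bounds, because $\bar\Phi(2)>1/50$ and $\mathbb P(|Y|<\kappa)\le0.81\kappa$.

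We show by induction that $h$ is not queried in $(t_0,T]$. In all rounds considered below, $h$ therefore has at most $t_0$ observations.

**Step 1: observations of the target are negligible.** In either model, let $\Lambda_0\succeq I$ and $\hat g_0$ be the precision and mean computed without the $n\le t_0$ observations of $h$. Including them adds $E=n\phi_h\phi_h^\top/\sigma^2$ to the precision, where $\|E\|\le2/t_0$. It changes the mean by

$$(\Lambda_0+E)^{-1}\Big(E(g-\hat g_0)+\frac{\sqrt n}{\sigma}\xi_h(n)\phi_h\Big).$$

By (F), this vector has norm at most $2z\sqrt{G+1}/t_0+z\sqrt{2/t_0}\le t_0^{-1/3}$. Standard deviations shrink by a factor of at most $1+2/t_0$.

We measure quantities at a probe in units of $\lambda_j$, and from now on compute them without the observations of $h$. The error in each confidence bound or sample bound used below is at most $t_0^{-1/4}$, while every comparison has slack at least $\kappa/8$. All gadget points have negative values and means, and $s_t(h)>3\epsilon/4$, so (2) holds. In particular, a point with a negative sample is never queried.

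**Step 2: few rounds have a large sample.** Once a guard is queried, $V$ has standard deviation at most $\sigma$, and both points of the gadget stay outside the ROI. A probe with at least $L$ observations has half-width at most $\sqrt5$ and is also outside. So gadget points receive at most $NL$ queries in total.

For $t\ge t_1/2$, (E1) and (F) give $\tilde f_t(h)\le\epsilon L^{O(1)}<\sigma\kappa/8$. If a gadget point in the ROI has $\tilde f_t\ge\sigma\kappa/8$, then some gadget point is queried. This can therefore happen in at most $NL$ rounds $t\ge t_1/2$.

**Step 3: the first $t_1$ rounds.** By (E2), the guard of an unqueried gadget has sample at most $-\kappa/4$ in these rounds. After a probe is queried, both points of its gadget stay outside the ROI through round $t_1$, since $\rho_j\sqrt{\beta_{t_1}}=o(1)$.

Suppose some probe remained unqueried through round $t_1$. It would be in the ROI throughout $[t_1/2,t_1]$, where $\beta_t\ge2c^2-3$. By (E2), its sample would be at least $\sigma\kappa/8$ more than $NL$ times, contradicting Step 2. Thus by round $t_1$ every probe has been queried exactly once, and no guard has been queried.

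Put $W_t=\rho_j\sqrt{\beta_t}$ for batch $j$. Until a gadget is queried again, its upper bounds are

$$Y-c+W_t\quad\text{at the probe},\qquad -Y-c-\kappa+W_t\quad\text{at the guard}.\tag{9}$$

**Step 4: probes with $Y\le-\kappa$ never return.** By (9), such a probe is outside the ROI as long as $W_t\le c+2\kappa/3$. Consider the window of rounds with

$$c+\kappa/3\le W_t\le c+2\kappa/3.$$

It corresponds to a range of $\beta_t$ that starts above $\sqrt L$ and has length at least $\frac23\sqrt L\,q^{-10}$. Since $\beta_t=\beta_1+4\log t$, the window begins after $t_1$ and contains more than $\lceil e^{c^2}\rceil$ rounds.

During the window, and until it is queried, the guard is in the ROI by (9). The ROI model has no observations from its gadget, so $\zeta_t\ge c+1$ gives the guard a sample of at least $1/2$. If the window ended with the guard unqueried, (E3) would contradict Step 2. So the guard is queried before the probe can return, and the probe then stays outside.

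**Step 5: the bias.** Fix $t\in(t_0,T]$. A gadget contributes to $\sum_i\mu_t^{\rm roi}(V_i)$ only if its probe is in the ROI. In that case $Y>-\kappa$ by Step 4, and by (F) the contribution is within $2z\rho_j\le\kappa$ of $Y$. So a negative contribution requires $|Y|<\kappa$ and is at least $-2\kappa$. By (E4), negative contributions total at least $-2\kappa^2G=-O(M/q)$.

Let $j$ be the smallest index with $b_j\ge\sqrt{\beta_t}$. As $b_0<\sqrt{\beta_t}\le b_J$, this batch has $c-1\le W_t\le c$. Take one of its gadgets with $Y\ge2$. By induction over rounds in $(t_1,t]$, it is not queried again: its guard is outside the ROI by (9), and whenever its probe is in the ROI, (E1) bounds the probe's sample by $2z-c+0.8c<-1$. In round $t$ the probe's upper bound is at least $1$. The gadget therefore contributes $Y\ge2$.

By (E4), the total contribution is at least $M/25-O(M/q)\ge M/30$. With Step 1,

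$$\mu_t^{\rm roi}(\bar V-\eta_0)\ge\frac1{30}\sqrt{\frac M{J+1}}-o(1)\ge\frac{\sqrt{Lq}}{31}\ge4\sqrt{\beta_T}.$$

Lemma 7(3) and (E1) give $\tilde f_t(h)\le\mathrm{UCB}_t^{\rm roi}(h)<0$, so $h$ is not queried. This completes the induction, and

$$R_T\ge(T-t_0)f(h)\ge\epsilon T\ge Te^{-2\sqrt L}.\qquad∎$$

### A.5 Proof of Theorem 4

Let $r(v)=\frac{1+v}{2(1-v)}$. The pool consists of $(0,\frac14)$, $(\frac12,0)$, $(1,0)$, and the points

$$p_i=\Big(r\big(\sqrt{400/(Li)}\big),\,0\Big),\qquad i=1,\dots,1200T.$$

The first coordinate of each $p_i$ lies in $(\frac12,1)$ and decreases with $i$. We have $2L\le\beta_t\le7L$ for $t\le T$.

Write $f(x)=\langle x,(\theta,\eta)\rangle$. Consider the event that $\theta\in[-2,-1]$, $\eta\ge0$, and the noise in each of the first $T$ rounds is at most $2\sigma\sqrt L$ in absolute value. Its probability is at least $0.0679-o(1)\ge1/15$. On this event, every point on the horizontal axis has regret at least $1/2$. We show by induction that all queries lie on this axis and that the ROI model never has an observation.

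Round 1 queries $(1,0)$. Suppose the queries before round $t\ge2$ are $(\alpha_i,0)$, with noise $\varepsilon_i$, and let $A_t=\sigma^2+\sum_{i<t}\alpha_i^2\in[t/8,t]$. The posterior mean $\theta_t$ of $\theta$ satisfies, uniformly in $t$,

$$\theta_t-\theta=\frac{-\sigma^2\theta+\sum_{i<t}\alpha_i\varepsilon_i}{A_t}=o(1),\qquad \theta_{t+1}-\theta_t=\frac{\alpha_t\big(\alpha_t(\theta-\theta_t)+\varepsilon_t\big)}{A_{t+1}}=o(1/t),$$

where the second identity applies when round $t$ is also on the axis.

The half-width for $\theta$ is $w_t=\sigma\sqrt{\beta_t/A_t}=o(1)$. The point $(0,\frac14)$ has lower bound $-\sqrt{\beta_t}/4$, so the largest lower bound is $(\theta_t-w_t)/2$, attained at $(\frac12,0)$. Thus $(\alpha,0)$ is in the ROI exactly when $\alpha\le r(w_t/|\theta_t|)$. It follows that $(1,0)$ is outside, and

$$p_i\in\hat X_t\iff i\ge400\psi_t,\qquad\text{where }\psi_t=\frac{\theta_t^2A_tL}{\beta_t}\in\Big[\frac t{63},\,3t\Big].$$

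If the ROI model has no observations, the rule therefore queries $p_i$ with $i=\lceil400\psi_t\rceil\le1200T$.

We have $\log(A_{t+1}/A_t)\ge1/(5t)$, while $\log(\beta_{t+1}/\beta_t)$ and $\log(\theta_{t+1}^2/\theta_t^2)$ are $o(1/t)$. Hence

$$\psi_{t+1}-\psi_t\ge\frac{\psi_t}{6t}>\frac1{400}.$$

So the point queried in round $t$, and every point queried earlier, is outside $\hat X_{t+1}$. This completes the induction. ∎

### A.6 Proof of Proposition 5

**Part 1.** Take $g\in\mathbb R^N$. By Lemma 6(2) and a union bound, with probability at least $1-\delta$ all $2N$ variables $|g_i|$ and $\max_{n\le T}|\xi_x(n)|$ are at most $Z/\sqrt{2N}$. Lemma 6(1) gives both bands. If every $\beta_t\ge Z^2$, then $l_t\le f\le u_t$, so $f^*\in I_t$.

**Part 3.** Since $x_t\in\hat X_t$, the ROI model keeps all $n$ earlier observations of $x_t$. Thus $s_t^{\rm roi}(x_t)\le\min\{1,n^{-1/2}\}$, and for any rule

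$$\sum_{t\le T}s_t(x_t)\le\sum_{t\le T}s_t^{\rm roi}(x_t)\le3\sqrt{NT}.\tag{10}$$

On the event of Remark 1, RCI has $s_t(x^*)\le s_t^{\rm roi}(x^*)\le s_t^{\rm roi}(x_t)$. Combine (1) and (10).

**Part 2.** Fix $g$ and the noise in the event of part 1. Every point of the ROI has regret at most $\Delta=2(\sqrt{\beta_T}+Z)$, so rounds $t<e^{Z^2}$ cost at most $\Delta e^{Z^2}$. In later rounds $\beta_t\ge4Z^2$. Then $x^*\in\hat X_t$ and (1) holds.

For ICI, the argument for (4) gives $s_t(x^*)\le2s_t(x_t)$. By (1) and (10), the later rounds cost at most $18\sqrt{\beta_TNT}$.

For RTS, let $p=\bar\Phi(Z)$ and $H=Z+\sqrt{2\log(4NT/p)}$. Condition on the past, and abbreviate $s=s_t^{\rm roi}$. The event

$$\mathcal A=\{|\tilde f_t-f|\le Hs\text{ on }D\}$$

has probability at least $1-p/(2T)$. Call $x\in\hat X_t$ *unsaturated* if $f^*-f(x)\le Hs(x)$. The point $x^*$ is unsaturated. Let $\bar x$ be an unsaturated point with the smallest $s$.

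With probability at least $p/2$, both $\mathcal A$ and $\tilde f_t(x^*)\ge f^*$ hold, and then $x_t$ is unsaturated. Hence $s(\bar x)\le(2/p)\,\mathbb E\,s(x_t)$. On $\mathcal A$, the inequality $\tilde f_t(x_t)\ge\tilde f_t(\bar x)$ gives

$$f^*-f(x_t)\le2Hs(\bar x)+Hs(x_t).$$

The expected regret of the round is therefore at most $(5H/p)\,\mathbb E\,s(x_t)+\Delta/T$. By (10), the later rounds cost at most $15H\sqrt{NT}/p+\Delta$ in expectation over the samples.

Each of $N$, $\beta_T$, $H$, $\Delta$, $1/p$ and $1/\delta$ is at most $e^{O(Z^2)}$. Markov's inequality finishes the proof. ∎

## Appendix B: Discussion

**Reading of the source.** We train the ROI model on the filtered observations, as in Algorithm 1 of Zhang et al., and read their Remark 2 as saying that the two models share a prior. If that remark is instead taken to mean that the two posteriors coincide, no observations are discarded and our Remark 1 applies. We do not analyze learned kernels, the small filtering multiplier used in their experiments, or the schedule of their Proposition 1, in which $N$ is replaced by the size of the ROI.

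**Limitations and future work.**

- The lower bounds are asymptotic, their constants are large, and the instances are tuned to the horizon and schedule. They do not contradict the reported experiments.
- Theorems 1–3 use nonzero prior means and designed kernels, and Theorems 2–4 use small noise. We do not know whether these failures occur for a fixed stationary kernel with constant noise.
- Theorem 3 concerns cumulative regret. RTS may query the optimum early, before it can recognize it.
- The smallest pool on which ICI has nearly linear regret has size between $(\log T)^{1-o(1)}$ and $O(\log^3T)$. The exact exponent remains open.
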